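\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\A}{{\mathcal A}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A dimension-free algorithm for multilinear systems with symmetric, strictly diagonally dominant $\M$-tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
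A multilinear system $\A x^{m-1}=b$ with a nonsingular $\M$-tensor of order $m\ge3$ and a sparse nonnegative vector $b$ can have many nonnegative solutions. We show that the largest one can be approximated at a cost independent of the dimension $n$ when $\A$ is symmetric and diagonally dominant with relative margin $\gamma>0$. Scale the system so that $\|b\|_1\le\gamma$ and each diagonal entry is at least one and at least the number of off-diagonal monomials in its equation. Apart from a term linear in the number of nonzeros of $b$, our algorithm then inspects $O(mK)$ entries and performs $O(mK/\gamma)$ operations, where $K=(2/\eps)^{m(m-1)}$. It returns a nonnegative vector with error at most $\eps$ in the $m$-norm. When the tensor is accessed through lists of its nonzero entries, the exponent $m(m-1)$ cannot be lowered, even if only one component is wanted. In the same model, approximating the least (sparsest) solution can require $\Omega(n)$ inspections, and so can approximating the largest one if symmetry is dropped. For all symmetric nonsingular $\M$-tensors we also prove that the largest solution is exponentially localized around the support of $b$.
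\end{abstract}

\section{Introduction}\label{s1}

Fix integers $m\ge3$ and $n\ge1$, and put $[n]:=\{1,\dots,n\}$. We write $\mathbb T_{m,n}$ for the space of real tensors $\A=(a_{i_1\cdots i_m})$ with $i_1,\dots,i_m\in[n]$. Such a tensor maps $x\in\R^n$ to the vector $\A x^{m-1}$ with components
\begin{equation*}
(\A x^{m-1})_i:=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad i\in[n],
\end{equation*}
and we put $\A x^m:=x^\top(\A x^{m-1})$. The tensor is symmetric if permuting the indices does not change its entries. Its spectral radius $\rho(\A)$ is the largest modulus of a complex number $\lambda$ for which the equations $(\A x^{m-1})_i=\lambda x_i^{m-1}$, $i\in[n]$, have a nonzero complex solution.

\begin{definition}[\cite{DQW13,ZQZ14}]
A tensor $\A\in\mathbb T_{m,n}$ with no positive off-diagonal entry is a $\mathcal Z$-tensor. It is a nonsingular $\M$-tensor if $\A=s\mathcal I-\mathcal B$, where $\mathcal I$ is the identity tensor, $\mathcal B$ is entrywise nonnegative and $s>\rho(\mathcal B)$.
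\end{definition}

Our subject is the multilinear system
\begin{equation}\label{mle}
\A x^{m-1}=b
\end{equation}
with a nonsingular $\M$-tensor $\A$ and a vector $b\ge0$. For $b>0$, Ding and Wei \cite{DW16} proved that there is exactly one positive solution, and splitting, homotopy and Newton-type methods are available for it \cite{DW16,Han17,HLQZ18}. Bai, He, Ling and Zhou \cite{BHLZ} turned to right-hand sides with many zeros, motivated by sparse problems in data mining and complementarity \cite{LN15,LQX17}. They gave a nonnegativity preserving algorithm that converges to some nonnegative solution, and they named algorithms for sparse problems as a direction for further work. Monotone and Newton-type methods for $b\ge0$ were also developed in \cite{LGW18,LXG21}. The system has a least nonnegative solution, which is the sparsest one \cite{LQX17}, and a largest one \cite{LGW18}. Guo \cite{Guo22} computed both by splitting iterations, and showed that the largest is the limit of the positive solutions as positive right-hand sides decrease to $b$. We denote the largest solution by $x^*$.

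None of these works bounds the cost independently of $n$. For diagonally dominant matrices such bounds are well known. The push method of Andersen, Chung and Lang \cite{ACL06} approximates a personalized PageRank vector while visiting only a bounded part of the graph; see \cite{AKP19,CWY26,KWY25} for later sublinear algorithms for linear systems. Push methods also exist for convex cut energies on graphs and hypergraphs \cite{LG20,LVSLG21}. They start from zero and raise components until the residual is small. The next example shows why this is not enough for \eqref{mle}.

\begin{example}\label{ex1}
Let $\A\in\mathbb T_{3,3}$ have $a_{iii}=2$, $a_{ijk}=-1/2$ for distinct $i,j,k$, and no other nonzero entries. Then
\begin{equation*}
\A x^2=(2x_1^2-x_2x_3,\ 2x_2^2-x_1x_3,\ 2x_3^2-x_1x_2)^\top .
\end{equation*}
For $b=(7,0,0)^\top$ we have $x^*=(2,1,1)^\top$. Raising components from zero leads instead to $(\sqrt{7/2},0,0)^\top$, whose residual vanishes although all its components differ from those of $x^*$.
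\end{example}

This raises two questions. Which nonnegative solutions can be approximated without reading the whole tensor? How much of the tensor has to be read? We study them for tensors stored as one list of nonzero entries per index, and we call the reading of one stored item a \emph{probe}.

\begin{description}
\item[(i)] Let $\A$ be symmetric and diagonally dominant with margin $\gamma$, normalized as in Definition~\ref{dom}, and let $\beta=\|b\|_1/\gamma$. We approximate $x^*$ within $\eps$ in the $m$-norm with $O(mK)$ probes and $O(mK/\gamma)$ operations, plus a term linear in $|\supp b|$, where
\begin{equation*}
K=\beta^m(2/\eps)^{m(m-1)}
\end{equation*}
(Theorem~\ref{main}). The solution $x^*$ itself may be positive in all $n$ components.

\item[(ii)] The exponent is optimal. For $\gamma=1/2$ and $\beta\le1$, approximating a \emph{single component} of $x^*$ needs $\eps^{-m(m-1)}$ probes in the worst case, up to a polylogarithmic factor, even with randomization (Theorem~\ref{lower}). This is a higher-order effect. For matrices, $O(1/\eps)$ probes suffice for all components \cite{ACL06}.

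\item[(iii)] No bound independent of $n$ holds for the least solution of the same class of systems, or for $x^*$ without symmetry (Theorem~\ref{nonlocal}).

\item[(iv)] For every symmetric nonsingular $\M$-tensor, $x^*$ is determined up to an exponentially small error by a neighbourhood of $\supp b$ (Theorem~\ref{radius}). With lists of bounded length and a fixed spectral gap, the number of probes is again independent of $n$. Without dominance, however, the exponent of $1/\eps$ in the size of the output must depend on the gap (Theorem~\ref{tree}).
\end{description}

Thus the sparsest solution cannot be found locally, whereas the solution with the largest support can. A model case for (i) is $\A=\mathcal D-(1-\gamma)\mathcal B$, where $\mathcal D$ and $\mathcal B$ are the degree and adjacency tensors \cite{Qi14} of an $m$-uniform hypergraph without isolated vertices, and $b/\gamma$ is a probability vector. This is a tensor analogue of personalized PageRank, and it has $\beta=1$.

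Our algorithm adapts the push step and the counting argument of \cite{ACL06}. It starts from a small positive constant vector, which is never stored and is subtracted at the end. The error analysis rests on a dimension-free growth inequality for the nonconvex energy of \eqref{mle} (Theorem~\ref{growth}). We obtain it by combining a ground state representation, in the spirit of \cite{FS08}, with an inequality of Kober \cite{Kober58}. The localization in (iv) uses Agmon's exponential weights \cite{Agmon82} and parallels the decay of inverses of band matrices \cite{DMS84}.

Section~\ref{s2} fixes the model and proves the growth inequality. Section~\ref{s3} contains the algorithm and the upper bounds, Section~\ref{s4} the lower bounds, and Section~\ref{s5} some open questions.

The following notation is used throughout. We put $d:=m-1$. Inequalities between vectors are componentwise, $\one$ is the vector of ones, and $\circ$ is the componentwise product. We abbreviate $a_{i\cdots i}$ to $a_i$ and set
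\begin{equation*}
\|x\|_a:=\Big(\sum_i a_i|x_i|^m\Big)^{1/m},\qquad \vol(S):=\sum_{i\in S}a_i\quad(S\subseteq[n]).
\end{equation*}
The \emph{subsystem on $S$} is formed by $b_S$ and the principal subtensor of $\A$ with all indices in $S$.

\section{Preliminaries}\label{s2}

We need two known results on $\M$-tensors.

\begin{theorem}[\cite{DQW13}]\label{semipos}
A $\mathcal Z$-tensor $\A$ is a nonsingular $\M$-tensor if and only if $\A\bar x^d>0$ for some $\bar x>0$.
\end{theorem}

In particular, a nonsingular $\M$-tensor has positive diagonal entries, and its principal subtensors are nonsingular $\M$-tensors.

\begin{theorem}[{\cite{LGW18,LQX17}; see \cite[Theorems 1 and 5]{Guo22}}]\label{extremal}
Let $\A$ be a nonsingular $\M$-tensor and $b\ge0$. Then \eqref{mle} has a least nonnegative solution and a largest one, $x^*$. Moreover, $x\le x^*$ for every $x\ge0$ with $\A x^d\le b$.
\end{theorem}

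\begin{lemma}\label{compare}
In the setting of Theorem~\ref{extremal}, if $y>0$ and $\A y^d>b$, then $x^*<y$.
\end{lemma}
\begin{proof}
Let $\lambda=\max_j x_j^*/y_j$ be attained at $i$. Since the off-diagonal entries are nonpositive, $b_i=(\A(x^*)^d)_i\ge\lambda^d(\A y^d)_i$. As $(\A y^d)_i>b_i\ge0$, we get $\lambda<1$.
\end{proof}

Now let $\A$ be a symmetric $\mathcal Z$-tensor. An \emph{edge} is a multiset $e=\{i_1,\dots,i_m\}$ whose elements are not all equal and for which $a_{i_1\cdots i_m}\ne0$. Its \emph{weight} $w_e$ is $|a_{i_1\cdots i_m}|/m$ times the number of distinct orderings of $e$. Let $\mu_i(e)$ be the multiplicity of $i$ in $e$. We write $x_e=(x_{i_1},\dots,x_{i_m})$ and $x^e=x_{i_1}\cdots x_{i_m}$, and $x^{e-i}$ is this product with one factor $x_i$ removed. Then
\begin{equation}\label{rows}
\A x^m=\sum_i a_ix_i^m-m\sum_e w_ex^e,\qquad
(\A x^d)_i=a_ix_i^d-\sum_{e\ni i}\mu_i(e)w_ex^{e-i},
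\end{equation}
and $\A x^d$ is the gradient of $\frac1m\A x^m$. Conversely, any choice of diagonal entries, edges and positive weights defines a symmetric $\mathcal Z$-tensor. Let $\nu_i$ be the number of edges containing $i$, and let $g:=\A\one^d$, so that $g_i=a_i-\sum_e\mu_i(e)w_e$.

\begin{definition}\label{dom}
Let $0<\gamma\le1$. A symmetric $\mathcal Z$-tensor with positive diagonal is \emph{$\gamma$-dominant} if $g_i\ge\gamma a_i$ for all $i$. It is \emph{normalized} if $a_i\ge\max\{1,\nu_i\}$ for all $i$.
\end{definition}

A $\gamma$-dominant tensor is a nonsingular $\M$-tensor by Theorem~\ref{semipos}. Any system can be normalized by multiplying both sides by a constant, which also multiplies $\|b\|_1$. For a normalized tensor, $\|x\|_\infty\le\|x\|_m\le\|x\|_a$.

The input is given as follows. The vector $b$ is a list of its nonzero components, and $\gamma$ is known. Each index $i$ has a list of the edges containing it, in an arbitrary order. A \emph{probe} returns either $(a_i,\nu_i)$ for a chosen $i$, or the $k$-th edge in the list of $i$ with its weight for a chosen $(i,k)$. An \emph{operation} is a probe, an exact arithmetic operation, a comparison, a $d$-th root, or an access to a stored number by its index.

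For $z\in\R_+^m$ define
\begin{equation*}
\Delta(z):=\frac1m\sum_{k=1}^m z_k^m-\prod_{k=1}^m z_k\ \ge0,\qquad Q(z):=\sum_{k<l}(z_k-z_l)^2 .
\end{equation*}

\begin{lemma}[Kober \cite{Kober58}]\label{kober}
If $z\in\R_+^m$ and $\psi_k=z_k^{m/2}$ for all $k$, then $Q(\psi)/d\le m\Delta(z)\le Q(\psi)$.
\end{lemma}

Dominance enters through the next two inequalities.

\begin{lemma}\label{shift}
Let $\A$ be $\gamma$-dominant, $x\ge0$ and $\tau\ge0$. Then
\begin{description}
\item[\rm(i)] $\one^\top(\A x^d)\ge\sum_i g_ix_i^d$;
\item[\rm(ii)] $x^\top\big(\A(x+\tau\one)^d-\tau^dg\big)\ge\A x^m$.
\end{description}
\end{lemma}
\begin{proof}
By \eqref{rows},
\begin{equation}\label{split}
\frac1m\A x^m=\frac1m\sum_i g_ix_i^m+\sum_e w_e\Delta(x_e).
\end{equation}
For $z\in\R^m_+$, expansion in $\tau$ gives $\Delta(z+\tau\one)=\sum_{k=2}^m\tau^{m-k}\Delta_k(z)$, where
\begin{equation*}
\Delta_k(z)=\sum_{I\subseteq[m],\,|I|=k}\Big(\frac1k\sum_{l\in I}z_l^k-\prod_{l\in I}z_l\Big).
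\end{equation*}
Each $\Delta_k$ is homogeneous of degree $k$ and nonnegative by the arithmetic--geometric mean inequality, and $\Delta_m=\Delta$. Differentiation in $\tau$ at $0$, and Euler's identity, give respectively
\begin{equation*}
\one^\top\nabla\Delta(z)=\Delta_{d}(z)\ge0,\qquad
z^\top\nabla\Delta(z+\tau\one)=\sum_{k=2}^m k\tau^{m-k}\Delta_k(z)\ge m\Delta(z).
\end{equation*}
Take the gradient of \eqref{split}. The first relation yields (i). The second, together with $x_i((x_i+\tau)^d-\tau^d)\ge x_i^m$ and $g\ge0$, yields (ii).
\end{proof}

The solutions of \eqref{mle} are the critical points of the \emph{energy}
\begin{equation*}
E(x):=\frac1m\A x^m-b^\top x ,
\end{equation*}
and every solution satisfies $E(x)=-\frac dm b^\top x$. Example~\ref{ex1} shows that $E$ need not be convex on $\R_+^n$. The following ground state representation takes the place of convexity.

\begin{lemma}\label{ground}
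Let $\A$ be a symmetric $\mathcal Z$-tensor, let $x\ge0$ satisfy $\A x^d=b$, and put $c_e=w_ex^e$. Then
\begin{equation}\label{balance}
a_ix_i^m=b_ix_i+\sum_e\mu_i(e)c_e ,\qquad i\in[n],
\end{equation}
and for every $\phi\in\R_+^n$,
\begin{align}
\A(\phi\circ x)^m&=\sum_i b_ix_i\phi_i^m+m\sum_e c_e\Delta(\phi_e),\label{gs1}\\
E(\phi\circ x)-E(x)&=\sum_i b_ix_i\,\Delta(\phi_i,1,\dots,1)+\sum_e c_e\Delta(\phi_e).\label{gs2}
\end{align}
\end{lemma}
\begin{proof}
Multiplying the $i$-th equation by $x_i$ gives \eqref{balance}. Substituting \eqref{balance} into $\A(\phi\circ x)^m=\sum_i a_ix_i^m\phi_i^m-m\sum_e c_e\phi^e$ gives \eqref{gs1}. Then \eqref{gs2} follows, because $m\Delta(\phi_i,1,\dots,1)=\phi_i^m-m\phi_i+d$.
\end{proof}

We say that a symmetric nonsingular $\M$-tensor \emph{has gap $\gamma>0$} if
\begin{equation}\label{gap}
\A v^m\ge\gamma\|v\|_a^m\qquad\text{for all }v\ge0 .
\end{equation}
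By \eqref{gs1}, this holds whenever some $\bar x>0$ satisfies
\begin{equation}\label{gapcert}
(\A\bar x^d)_i\ge\gamma a_i\bar x_i^d\qquad\text{for all }i .
\end{equation}
Hence every symmetric nonsingular $\M$-tensor has some gap, and a $\gamma$-dominant tensor has gap $\gamma$. We can now prove the growth inequality.

\begin{theorem}\label{growth}
Let $\A$ be a symmetric nonsingular $\M$-tensor with gap $\gamma$, and let $b\ge0$. Then
\begin{equation}\label{qg}
\gamma\|v-x^*\|_a^m\le md\,\big(E(v)-E(x^*)\big)\qquad\text{for all }v\ge0 .
\end{equation}
In particular, $x^*$ is the only minimizer of $E$ on $\R_+^n$. Moreover, a positive solution of \eqref{mle}, if there is one, equals $x^*$.
\end{theorem}
\begin{proof}
First suppose that $x$ is a positive solution. Put $\phi_i=v_i/x_i$, $\psi_i=\phi_i^{m/2}$ and $\chi_i=|\psi_i-1|^{2/m}$. Since $m/2\ge1$,
\begin{equation*}
(\chi_ix_i)^m=\big(v_i^{m/2}-x_i^{m/2}\big)^2\ge|v_i-x_i|^m .
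\end{equation*}
Also $\big||\psi_i-1|-|\psi_j-1|\big|\le|\psi_i-\psi_j|$. The two halves of Lemma~\ref{kober} therefore give
\begin{equation*}
m\Delta(\chi_e)\le Q(\psi_e)\le md\,\Delta(\phi_e),\qquad
\chi_i^m=(\psi_i-1)^2\le m\Delta(\phi_i,1,\dots,1).
\end{equation*}
Apply \eqref{gap}, then \eqref{gs1} with $\chi$, and then \eqref{gs2} with $\phi$:
\begin{equation*}
\gamma\|v-x\|_a^m\le\gamma\|\chi\circ x\|_a^m\le\A(\chi\circ x)^m\le md\,\big(E(v)-E(x)\big).
\end{equation*}
So \eqref{qg} holds with $x$ in place of $x^*$.

For general $b\ge0$ and $\eta>0$, let $x^\eta$ be the largest solution for the right-hand side $b+\eta\one$. It is positive by \eqref{rows}. By Theorem~\ref{extremal}, $x^\eta\ge x^*$, and $x^\eta$ decreases as $\eta\downarrow0$. Its limit solves \eqref{mle} and is therefore $x^*$. Letting $\eta\downarrow0$ in the inequality for $x^\eta$ proves \eqref{qg}. Finally, the first part shows that a positive solution minimizes $E$ on $\R_+^n$, so it equals $x^*$.
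\end{proof}

\section{Algorithm and Convergence Analysis}\label{s3}

Up to and including Corollary~\ref{cor}, $\A$ is normalized and $\gamma$-dominant, $b\ge0$ is nonzero, and
\begin{equation*}
\beta:=\|b\|_1/\gamma .
\end{equation*}
Algorithm~\ref{alg} keeps a vector $y\ge\tau\one$ and the residual
\begin{equation}\label{res}
r=b+\tau^dg-\A y^d .
\end{equation}
The perturbation $\tau^dg$ is chosen so that $r=b$ at $y=\tau\one$. In this way the iterates are positive while the residual is sparse.

\begin{algorithm}[!htbp]
\caption{(A local algorithm for the largest solution of \eqref{mle}).}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\tau>0$. Let $y:=\tau\one$ and $r:=b$, and write $t_i$ for $\gamma a_i\tau^d$.
\WHILE{some index $i$ has $r_i\ge t_i$}
\STATE Choose any such $i$ and replace $y_i$ by $\big(y_i^d+(r_i-t_i/2)/a_i\big)^{1/d}$.
\STATE Set $r_i:=t_i/2$.
\STATE For each edge $e\ni i$ and each distinct $j\in e$, including $j=i$, add to $r_j$ the increase of $\mu_j(e)w_ey^{e-j}$ caused by Step 3.
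\ENDWHILE
\STATE Return $\hat x:=y-\tau\one$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{impl}
We store only the components with $y_i>\tau$ or $r_i\ne0$, a queue of the indices with $r_i\ge t_i$, and the answers to past probes. The entry $a_i$ is probed when $r_i$ first becomes nonzero, and $g$ is never needed. Since $y^{e-j}=y^e/y_j$, an iteration at $i$ takes $O(m(1+\nu_i))=O(ma_i)$ operations. The first iteration at $i$ makes at most $m\nu_i$ probes, and later ones make none.
\end{remark}

We first bound the work and then the error.

\begin{lemma}\label{work}
Throughout Algorithm~\ref{alg}, identity \eqref{res} holds after each iteration, $r\ge0$, and $y$ is nondecreasing. The algorithm terminates. If $i(1),i(2),\dots$ are the indices chosen in Step 3 and $S=\supp\hat x$, then
\begin{equation*}
\vol(S)\le\frac{2\beta}{\tau^d},\qquad \sum_k a_{i(k)}\le\frac{2\beta}{\gamma\tau^d}.
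\end{equation*}
\end{lemma}
\begin{proof}
Step 3 raises $a_iy_i^d$ by $r_i-t_i/2\ge t_i/2$. By \eqref{rows}, Steps 4 and 5 restore \eqref{res}. Step 5 adds only nonnegative amounts. Hence $r\ge0$, and $r_i\ge t_i/2$ at all times after $i$ has first been chosen. Summing \eqref{res} and using Lemma~\ref{shift}(i), we obtain after every iteration
\begin{equation*}
\sum_i r_i+\gamma\sum_i a_i(y_i^d-\tau^d)\le\|b\|_1=\gamma\beta .
\end{equation*}
Both terms on the left are nonnegative. An iteration at $i$ raises the second by at least $\gamma^2a_i\tau^d/2$. This gives the second bound, and termination follows since $a_i\ge1$. At termination the first term is at least $\gamma\tau^d\vol(S)/2$, which gives the first bound.
\end{proof}

\begin{lemma}\label{error}
The output of Algorithm~\ref{alg} satisfies $\hat x\ge0$, $x^*<\hat x+\tau\one$ and
\begin{equation*}
\|\hat x-x^*\|_a^m\le d^2\beta\tau .
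\end{equation*}
\end{lemma}
\begin{proof}
Clearly $\hat x\ge0$. At termination $r_i<t_i\le\tau^dg_i$ for all $i$, so $\A y^d>b$ by \eqref{res}. Lemma~\ref{compare} gives $x^*<y=\hat x+\tau\one$. By Lemma~\ref{shift}(ii), \eqref{res} and $r\ge0$,
\begin{equation*}
\A\hat x^m\le\hat x^\top(\A y^d-\tau^dg)=\hat x^\top(b-r)\le b^\top\hat x .
\end{equation*}
Consequently
\begin{equation*}
E(\hat x)\le-\frac dm b^\top\hat x\le-\frac dm b^\top(x^*-\tau\one)=E(x^*)+\frac dm\tau\|b\|_1 .
\end{equation*}
The error bound now follows from Theorem~\ref{growth}.
\end{proof}

\begin{theorem}\label{main}
Let $\A$ be symmetric, normalized and $\gamma$-dominant, let $b\ge0$ be nonzero, and let $\eps>0$. Put
\begin{equation*}
\beta=\frac{\|b\|_1}{\gamma},\qquad \tau=\frac{\eps^m}{d^2\beta},\qquad K=\beta^m\Big(\frac2\eps\Big)^{m(m-1)} .
\end{equation*}
Then Algorithm~\ref{alg} returns a vector $\hat x\ge0$ with at most $K$ nonzero components and
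\begin{equation*}
\|\hat x-x^*\|_\infty\le\|\hat x-x^*\|_m\le\|\hat x-x^*\|_a\le\eps .
\end{equation*}
It makes at most $|\supp b|+mK$ probes and $O(|\supp b|+mK/\gamma)$ operations, with an absolute implied constant.
\end{theorem}
\begin{proof}
The error bound is Lemma~\ref{error}. Since $2^{1/d}d^2\le2^{d+1}$ for $d\ge2$, we have
\begin{equation*}
2\beta/\tau^d=2d^{2d}\beta^m\eps^{-md}\le K .
\end{equation*}
The remaining claims follow from Lemma~\ref{work}, Remark~\ref{impl} and $a_i\ge\max\{1,\nu_i\}$.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{main}, the following hold.
\begin{description}
\item[\rm(i)] For $\eta>0$, the relative accuracy $\|\hat x-x^*\|_a\le\eta\|x^*\|_a$ is attained within the same bounds with $K=\gamma^{-m}(2/\eta)^{m(m-1)}\vol(\supp b)$.
\item[\rm(ii)] Any nonnegative solution $x$ can be approximated within the bounds of Theorem~\ref{main}, provided that membership in $\supp x$ can be tested in one operation without probes.
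\end{description}
\end{corollary}
\begin{proof}
(i). Let $V=\vol(\supp b)$. Since $a_i(x_i^*)^d\ge b_i$, Jensen's inequality gives
\begin{equation*}
\|x^*\|_a^m\ge\sum_i a_i(b_i/a_i)^{m/d}\ge V(\|b\|_1/V)^{m/d}.
\end{equation*}
It remains to take $\eps=\eta(\|b\|_1^m/V)^{1/(md)}$.

(ii). The set $S=\supp x$ contains $\supp b$, and $x_S$ is a positive solution of the subsystem on $S$. By Theorem~\ref{growth} it is the largest one. The subsystem is $\gamma$-dominant, so we run Algorithm~\ref{alg} and ignore the edges not contained in $S$. Scanning the original list of $i$ still costs $O(ma_i)$ operations.
\end{proof}

We now drop dominance and normalization. Call two indices adjacent if they lie in a common edge, and let $\ell_i\in\{0,1,\dots,\infty\}$ be the resulting distance from $i$ to $\supp b$.

\begin{theorem}\label{radius}
Let $\A$ be a symmetric nonsingular $\M$-tensor with gap $\gamma$, and let $b\ge0$ be nonzero. For an integer $R\ge0$, let $x^{(R)}$ be the largest solution of the subsystem on $B_R=\{i:\ell_i\le R\}$, extended by zero. Then
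\begin{equation*}
\|x^{(R)}-x^*\|_a^m\le\frac{2md}{\gamma^2}\Big(1+\sqrt{2\gamma/m}\Big)^{-2R}\|x^*\|_a^m .
\end{equation*}
\end{theorem}
\begin{proof}
We use Lemma~\ref{ground} with $x=x^*$. Put
\begin{equation*}
\lambda=1+\sqrt{2\gamma/m},\qquad \psi_i=\lambda^{\min\{\ell_i,R\}},\qquad T=\sum_i a_ix_i^m\psi_i^2 .
\end{equation*}
On an edge, $\psi$ is constant or takes two values with ratio $\lambda$. Hence
\begin{equation*}
Q(\psi_e)\le\frac{m^2}4(\lambda-1)^2\min_{i\in e}\psi_i^2\le\frac\gamma2\sum_i\mu_i(e)\psi_i^2 .
\end{equation*}
By \eqref{balance}, $\sum_e c_eQ(\psi_e)\le\gamma T/2$. Apply \eqref{gap}, \eqref{gs1} with $\phi_i=\psi_i^{2/m}$, and Lemma~\ref{kober}. Since $\psi=1$ on $\supp b$, we get $\gamma T\le b^\top x+\gamma T/2$. Thus $T\le2b^\top x/\gamma\le2\|x\|_a^m/\gamma$.

Next let $\phi$ be the indicator vector of $B_R$. Then $\Delta(\phi_e)\le1$ for every edge, and $\Delta(\phi_e)=0$ if $e$ lies in $B_R$. By \eqref{gs2} and \eqref{balance},
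\begin{equation*}
E(\phi\circ x)-E(x)\le\sum_{e\not\subseteq B_R}c_e\le\sum_{i\notin B_R}a_ix_i^m\le\lambda^{-2R}T .
\end{equation*}
Theorem~\ref{growth} for the subsystem gives $E(x^{(R)})\le E(\phi\circ x)$. Applying \eqref{qg} with $v=x^{(R)}$ completes the proof.
\end{proof}

\begin{remark}\label{ball}
If all lists have length at most $\nu\ge1$, then $|B_R|\le|\supp b|(m\nu)^R$. For fixed $m$ and $\nu$, relative accuracy $\eta\in(0,1)$ is therefore reached with $|\supp b|\,(2/(\gamma\eta))^{O(1/\sqrt\gamma)}$ probes, and the output has at most that many nonzero components.
\end{remark}

\section{Lower Bounds}\label{s4}

This section gives explicit systems that mark the limits of the results above. In an edge, $p^{k}$ stands for $k$ copies of the index $p$. We recall from Theorem~\ref{growth} that, for symmetric systems, a positive solution is automatically the largest one.

We begin with the size of the output. For fixed $m$ and $\gamma=1/2$, it shows that the operation count of Theorem~\ref{main} is optimal up to a constant factor among algorithms that list the nonzero components of their output.

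\begin{theorem}\label{star}
For $0<\eps\le1/6$ there is a normalized $\frac12$-dominant system with $|\supp b|=1$ and $\beta=1$ such that every $v$ with $\|v-x^*\|_m\le\eps$ has more than $\frac14(6\eps)^{-m(m-1)}$ nonzero components.
\end{theorem}
\begin{proof}
Let $W=\lfloor(6\eps)^{-md}\rfloor$. Take indices $s,p_1,\dots,p_W$ and edges $\{s,p_j^d\}$ of weight $1$. Let $a_s=2W$, $a_{p_j}=2d$, $b_s=1/2$ and $b_{p_j}=0$. The relations $x_{p_j}=x_s/2$ and $(2-2^{-d})Wx_s^d=1/2$ define a positive solution. A vector with at most $W/2$ nonzero components has error at least
\begin{equation*}
(W/2)^{1/m}\cdot\tfrac12(4W)^{-1/d}>\tfrac16W^{-1/(md)}\ge\eps .
\end{equation*}
Finally, $W/2\ge\frac14(6\eps)^{-md}$.
\end{proof}

Output size does not explain the same exponent in the maximum norm. Indeed, by Lemma~\ref{shift}(i), at most $\beta\eps^{-(m-1)}$ components of $x^*$ exceed $\eps$. We will instead count probes, using a standard argument. We say that an algorithm \emph{$\eps$-approximates} a number if its error is at most $\eps$ with probability at least $2/3$.

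\begin{lemma}\label{needle}
Let $I_0,I_1,\dots,I_W$ be inputs with the same $n$, $\gamma$, $b$ and requested index. Suppose that the requested values for $I_0$ and $I_j$ differ by more than $2\eps$ for all $j\ge1$. Suppose also that each probe has different answers on $I_0$ and $I_j$ for at most $c$ values of $j$. Then an algorithm that $\eps$-approximates the value on all these inputs makes at least $W/(3c)$ probes in the worst case.
\end{lemma}
\begin{proof}
Let the algorithm make at most $q$ probes. For some $j$, its run on $I_0$ contains a probe that distinguishes $I_0$ from $I_j$ with probability at most $cq/W$. Outside this event, the runs on $I_0$ and $I_j$ with the same random choices have the same output. The two sets of correct outputs are disjoint, so $cq/W\ge1/3$.
\end{proof}

\begin{theorem}\label{lower}
For every $m\ge3$ there is $c_m>0$ with the following property for all sufficiently small $\eps$. Any algorithm that $\eps$-approximates a requested component of $x^*$ for all symmetric, normalized, $\frac12$-dominant systems with $\beta\le1$ makes at least
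\begin{equation*}
c_m\big(\eps\log^4(1/\eps)\big)^{-m(m-1)}
\end{equation*}
probes on some system with $|\supp b|=O(\log\log(1/\eps))$. For deterministic algorithms this holds even if every list is sorted by decreasing weight.
\end{theorem}
\begin{proof}
We build a short chain of indices $u_0,\dots,u_L$. The index $u_0$ has a very long list and a very small value. Along the chain the values grow, and a constant relative change at $u_0$ is passed to $u_L$ with only a polylogarithmic loss.

\emph{Step 1: the reference system.} Let $0<\theta\le2^{-d}$, $\Lambda=\log_2(1/\theta)$ and $L=\lfloor\log_d\Lambda\rfloor\ge1$. For $0\le k\le L$ put
\begin{equation*}
\theta_k=\theta^{d^{k-L}},\qquad w_k=(\theta_k/\theta)^{md}.
\end{equation*}
Then $2^{-d}<\theta_0\le1/2$, $\theta_k=\theta_{k-1}^d$, $w_k\le w_{k-1}/2$ and $w_L=1$. The even integer $W=2\lfloor w_0/2\rfloor$ satisfies $w_0/2\le W\le w_0$.

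The table lists the indices, the diagonal entries and a positive vector $x$. In it, $\xi=\theta^m/\theta_0^d$ is the value of $x_{u_0}$.
\begin{equation*}
\begin{array}{c|ccccc}
i&u_k\ (0\le k\le L)&h_k\ (1\le k\le L)&s&p_j\ (j\in[W])&q_j\ (j\in[W])\\ \hline
a_i&4w_k&2dw_k&4w_0&2d&2d\\
x_i&\theta^m/\theta_k^d&(\theta/\theta_k)^m&2\xi&\xi/2&\xi
\end{array}
\end{equation*}
The edges are $f_k=\{u_{k-1},u_k,h_k^{m-2}\}$ with weight $w_k$ for $1\le k\le L$, and $\{u_0,p_j^d\}$ and $\{s,q_j^d\}$ with weight $1$ for $j\in[W]$. All lists are sorted by decreasing weight. The resulting tensor $\A$ is $\frac12$-dominant. It is normalized because all weights and diagonal entries are at least $1$. Direct substitution, using $\theta_{k-1}^d=\theta_k$, gives
\begin{equation}\label{lens}
w_kx_{u_k}^m=\theta^m\quad(0\le k\le L),\qquad w_kx^{f_k}=\theta^m,\quad w_kx_{h_k}^d=1\quad(1\le k\le L).
\end{equation}
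In particular $w_kx_{u_k}^d=\theta_k^d\le2^{-d}$.

Define $b:=\A x^d$. By \eqref{rows} and \eqref{lens}, $b_{p_j}=b_{q_j}=0$, and for $1\le k\le L$,
\begin{align*}
b_s&=(4\cdot2^dw_0-W)\xi^d\in(0,4],& b_{u_0}&=(3w_0-2^{-d}W)\xi^d\in(0,1],\\
b_{h_k}&=2d-(m-2)\theta_k^m\in(0,2d],& b_{u_k}&\in\{2\theta_k^d,\,3\theta_k^d\}\subset(0,1].
\end{align*}
Thus $b\ge0$, $|\supp b|=2L+2$ and $\|b\|_1\le2m(L+1)\le2m\Lambda$. The positive vector $x$ is the largest solution, and $x_{u_L}=\theta$.

\emph{Step 2: the modified systems.} Let $J\subset[W]$ with $1\le|J|\le W/2$, and put $\omega=W/(2|J|)\ge1$. For each $j\in J$, replace the two edges $\{u_0,p_j^d\}$ and $\{s,q_j^d\}$ by the single edge $\{u_0,s,p_j^{m-2}\}$ of weight $\omega$, and set $a_{p_j}=2(m-2)\omega$. The new edge takes the vacated positions in the lists of $u_0$ and $s$. Call the result $\A^J$, and keep $b$ unchanged. The total weight of the edges at $u_0$, and likewise at $s$, is at most $w_1+3W/2\le2w_0$. Hence $\A^J$ is normalized and $\frac12$-dominant.

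Let $v$ agree with $x$, except that $v_{p_j}=\xi$ and $v_{q_j}=0$ for $j\in J$. For these $j$, the components $p_j$ and $q_j$ of $\A^Jv^d$ are zero. In equation $s$, each $j\in J$ changes a subtracted term from $\xi^d$ to $\omega\xi^d$. In equation $u_0$, it changes a subtracted term from $2^{-d}\xi^d$ to $2\omega\xi^d$. No other equation is affected. Therefore $\A^Jv^d\le b$, and
\begin{equation}\label{gain}
(\A^Jv^d)_{u_0}\le b_{u_0}-|J|\omega\xi^d\le b_{u_0}-w_0\xi^d/4 .
\end{equation}
By Theorem~\ref{extremal}, the largest solution $x^J$ of the modified system satisfies $x^J\ge v$.

\emph{Step 3: transmission along the chain.} Put $\phi_k=x^J_{u_k}/x_{u_k}\ge1$. From \eqref{gain} and $x^J\ge v$ we get $4w_0(\phi_0\xi)^d\ge4w_0\xi^d+w_0\xi^d/4$. So $\phi_0^d\ge17/16$ and $\ln\phi_0\ge1/(17d)$.

Let $k\ge1$. In equation $u_k$ of the reference system, the term of $f_k$ equals $w_kx_{u_k}^d$ by \eqref{lens}, which is a quarter of the diagonal term. In passing from $x$ to $x^J$, it is multiplied by at least $\phi_{k-1}$, and no other subtracted term decreases. Hence
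\begin{equation*}
\phi_k^d\ge1+\tfrac14(\phi_{k-1}-1)\ge\phi_{k-1}^{1/4}.
\end{equation*}
Since $(4d)^L\le d^{3L}\le\Lambda^3$, it follows that
\begin{equation*}
x^J_{u_L}-x_{u_L}\ge\theta\ln\phi_L\ge\frac{\theta\ln\phi_0}{(4d)^L}\ge\frac{\theta}{17d\Lambda^3}.
\end{equation*}

\emph{Step 4: counting probes.} Divide $b$ by $4m\Lambda$, so that $\beta\le1$. This multiplies all solutions by $(4m\Lambda)^{-1/d}\ge1/(4\Lambda)$. The components $u_L$ of the two largest solutions now differ by at least $\theta/(68d\Lambda^4)$. For small $\eps$, choose $\theta$ so that this quantity equals $3\eps$. Then $\eps\le\theta\le204d\,\eps\log_2^4(1/\eps)$, and
\begin{equation*}
W\ge w_0/2\ge\tfrac12(2^d\theta)^{-md}.
\end{equation*}
It therefore suffices to show that $W/3$ probes are needed.

Say that a probe \emph{concerns} $j$ if it is made at $p_j$ or $q_j$, or at the position of $\{u_0,p_j^d\}$ in the list of $u_0$, or at the position of $\{s,q_j^d\}$ in the list of $s$. A probe concerns at most one $j$. It has the same answer for $\A$ and $\A^J$ unless it concerns an element of $J$. Lemma~\ref{needle}, applied to $\A$ and the tensors $\A^{\{j\}}$ with $c=1$, gives the bound $W/3$.

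If a deterministic algorithm makes at most $W/2$ probes on $\A$, choose a set $J$ of $W/2$ values that none of them concerns. Then $\omega=1$, so the lists of $\A^J$ are still sorted. The algorithm has the same output on $\A$ and $\A^J$, and so it fails on one of them.
\end{proof}

Next we show that neither the choice of the solution nor symmetry can be given up. For a nonsymmetric tensor, we let the list of $i$ contain all nonzero off-diagonal entries in which $i$ occurs in any position. We call such a tensor \emph{$\frac12$-dominant in every mode} if, for all $k\in[m]$ and $i\in[n]$, the off-diagonal entries with $i_k=i$ have absolute sum at most $a_i/2$.

\begin{theorem}\label{nonlocal}
Let $m\ge3$, $n\ge4$ and $\eps=1/(65m^2)$. Consider systems with $b=(1/2,0,\dots,0)^\top$ and lists of length at most $3$. In the worst case, at least $(n-2)/12$ probes are needed to $\eps$-approximate a requested component of
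\begin{description}
\item[\rm(i)] the least nonnegative solution, for symmetric, normalized, $\frac12$-dominant tensors;
\item[\rm(ii)] the largest nonnegative solution, for nonsymmetric nonsingular $\M$-tensors that are $\frac12$-dominant in every mode, even when the nonnegative solution is unique.
\end{description}
\end{theorem}
\begin{proof}
(i). Let $a_i=4m$ for all $i$. Take the edges $\{k^d,k+1\}$ for $1\le k\le n-2$ and the edge $\{1^{m-2},n-1,n\}$, all of weight $1$. Every nonnegative solution has $x_1\ge(8m)^{-1/d}\ge1/(8m)$, and by induction all its components are positive. The last two equations show that $\zeta=\min\{x_{n-1},x_n\}$ satisfies $4m\zeta^d\ge x_1^{m-2}\zeta$. Hence $x_n\ge x_1/(4m)\ge1/(32m^2)$.

Now delete one edge $\{k^d,k+1\}$. A nonnegative solution of the subsystem on $\{1,\dots,k\}$, extended by zero, solves the new system. Its least solution therefore has $x_n=0$. The deletion affects only probes at $k$ and $k+1$, so Lemma~\ref{needle} applies with $W=n-2$ and $c=2$.

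(ii). Let $N=\lceil n/2\rceil$. Take distinct indices $p_1=1,p_2,\dots,p_N,q_1,\dots,q_{N-1}$ and put $q_N=p_N$. If $n$ is even, the remaining index is isolated. Let all diagonal entries be $4$, and let the nonzero off-diagonal entries be $a_{p_{k+1}p_k\cdots p_k}=a_{q_kp_k\cdots p_kq_{k+1}}=-1$ for $1\le k<N$. This tensor is $\frac12$-dominant in every mode, and the system reads
\begin{equation*}
4x_{p_1}^d=\tfrac12,\qquad 4x_{p_{k+1}}^d=x_{p_k}^d,\qquad 4x_{q_k}^d=x_{p_k}^{d-1}x_{q_{k+1}}\qquad(1\le k<N).
\end{equation*}
It is triangular, so its nonnegative solution is unique. We have $x_{p_1}\ge1/3$ and $x_{p_{k+1}}\ge x_{p_k}/2$. If $x_{q_{k+1}}\ge x_{p_{k+1}}/8$, then $x_{q_k}^d\ge x_{p_k}^d/64$, and so $x_{q_k}\ge x_{p_k}/8$. Downward induction from $k=N$ gives $x_{q_1}\ge1/24$.

Deleting the off-diagonal entry of any equation $q_k$ with $k<N$ forces $x_{q_1}=0$. Each probe is affected by at most two of these deletions, so Lemma~\ref{needle} applies with $W=N-1$ and $c=2$.
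\end{proof}

By Corollary~\ref{cor}(ii), the difficulty in part (i) lies entirely in finding the support of the least solution. Our last example shows that a gap cannot replace dominance in Theorem~\ref{main}, and that the exponent in the output size of Remark~\ref{ball} has the right order in $\gamma$.

\begin{theorem}\label{tree}
Let $0<\gamma\le1/2$ and $0<\eps<1/12$. There is a normalized symmetric nonsingular $\M$-tensor with gap $\gamma$ and lists of length at most $3$ such that, for $b=(1,0,\dots,0)^\top$, every $v$ with $\|v-x^*\|_m\le\eps$ has more than $\frac14(12\eps)^{-1/(4\sqrt\gamma)}$ nonzero components.
\end{theorem}
\begin{proof}
The indices form a complete binary tree of height $H$ with root $1$. For each child $q$ of each index $p$, take the edge $\{p,q^d\}$ with weight $1$. Let all diagonal entries equal $\alpha=m2^{1/m}/(1-\gamma)\in[3,3m]$. The vector with value $2^{-k/m}$ at depth $k$ satisfies \eqref{gapcert}, so we have a nonsingular $\M$-tensor with gap $\gamma$.

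Let $\sigma>0$ solve $d\exp(\sigma)+\exp(-d\sigma)=m/(1-\gamma)$. The left side is at least $m+d\sigma^2/2$ and the right side is at most $m(1+2\gamma)$, so $\sigma\le\sqrt{6\gamma}$. The number $\kappa=2^{-1/m}\exp(-\sigma)$ is the smallest positive root of $d/t+2t^d=\alpha$, because the left side decreases on $(0,2^{-1/m}]$. Define
\begin{equation*}
\kappa_{H+1}=0,\qquad \kappa_k=\frac{d}{\alpha-2\kappa_{k+1}^d}\quad(k=H,\dots,1).
\end{equation*}
The map in this recursion is increasing on $[0,\kappa]$, and $\kappa$ is its only fixed point there. Hence $0<\kappa_k<\kappa$ for $k\le H$, and $\kappa_k\to\kappa$ for fixed $k$ as $H\to\infty$.

Give the root the value $x_1=(\alpha-2\kappa_1^d)^{-1/d}\ge(3m)^{-1/d}\ge1/3$, and give the indices at depth $k$ the value $x_1\kappa_1\cdots\kappa_k$. By \eqref{rows} this is a positive solution, so it is $x^*$. Let $R=\lceil\ln(1/(12\eps))/\sqrt{6\gamma}\,\rceil-1$, and take $H$ so large that the $2^R$ values at depth $R$ are at least $\kappa^R/6$. A vector with at most $2^{R-1}$ nonzero components then has error at least
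\begin{equation*}
2^{(R-1)/m}\kappa^R/6\ge\exp(-\sigma R)/12>\eps .
\end{equation*}
Since $(\ln2)/\sqrt6>1/4$, we have $2^{R-1}\ge\frac14(12\eps)^{-1/(4\sqrt\gamma)}$.
\end{proof}

\section{Conclusion}\label{s5}

For symmetric, normalized, strictly diagonally dominant $\M$-tensors, the largest nonnegative solution of \eqref{mle} can be approximated at a cost that depends on $m$, $\gamma$, $b$ and $\eps$, but not on the dimension. In the list model the exponent of $1/\eps$ is exactly $m(m-1)$, for the whole vector and for one component alike. The sparsest solution admits no such bound, and neither do nonsymmetric systems.

Three questions remain open. We do not know whether the polylogarithmic loss in Theorem~\ref{lower} is necessary. We have not shown that the factor $1/\gamma$ in the operation count is needed. Finally, the randomized bound in Theorem~\ref{lower} hides a heavy edge in an unsorted list, so it does not apply if edges can be sampled in proportion to their weights. Such access might allow a smaller exponent for a single component.

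\end{document}
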